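\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[enumerate]{label=(\roman*),topsep=2pt,itemsep=1pt}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\md}{\mathrm{md}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Ebad}{E_{\mathrm{bad}}}
\newcommand{\eps}{\varepsilon}

\title{Constant-Factor $k$-Center Needs Polynomially Many Strong Queries,
with a Tight Trade-off for Every $\ell_p$ Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weak--strong distance oracle model of Bateni, Dharangutte, Jayaram and Wang (COLT 2024), each distance of an $n$-point metric is corruptible with probability $\delta<1/2$. An adversary who sees the metric and the set of corruptible pairs chooses their reported values. Exact distances are available only among points on which the algorithm spends a \emph{strong} query. Constant-factor approximations for $k$-center with $k\,\polylog(n)$ strong queries have been stated in this model, most recently by Friggstad, Jamshidian and Vakilian.

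Our main result is that no such algorithm exists. For every constant $\delta$, every constant integer $\alpha\ge1$ and $14\alpha\le k=o(n)$, an $\alpha$-approximation needs $k(n/k)^{\Omega(\delta/\alpha)}$ strong queries. The bound holds for all randomized algorithms, even if only the centers have to be output. The best previous lower bound was $\Omega(k\log n)$.

We then determine what is achievable. For $k$-clustering in the $\ell_p$ norm, $1\le p\le\infty$, the optimal approximation ratio with $q\ge k\log^8n$ strong queries is
\[
\Theta\Bigl(1+\min\Bigl\{k,\ \frac{\delta\cdot\min\{p,\log(n/k)\}}{\log(q/k)}\Bigr\}\Bigr).
\]
One sketch of the metric, computed in polynomial time, attains this ratio for all $p$ at once. In particular, for constant $\delta$, a budget of $k\,\polylog(n)$ queries and $\log n\le k\le n^{0.99}$, the optimal ratio is constant for $k$-median and $k$-means, and is $\Theta(\log n/\log\log n)$ for $k$-center.
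\end{abstract}

\section{Introduction}
\label{sec:intro}

When distances come from a learned similarity model, obtaining them can cost more than clustering them. A natural remedy is to take all distances from a cheap and unreliable model, and to run the accurate one on a few chosen points. How many points must be checked depends on the errors of the cheap model. These errors may be strongly correlated, so one would like guarantees that assume nothing about the erroneous values.

The \emph{weak--strong distance oracle} model of Bateni, Dharangutte, Jayaram and Wang~\cite{BDJW} asks for guarantees of this kind. Every pair of points is \emph{corruptible} independently with probability $\delta<1/2$. An adversary who knows the metric and the set of corruptible pairs chooses the values reported on these pairs. The resulting \emph{weak} distances are free. The algorithm pays for \emph{strong} queries to points, and learns the exact distances among the points it has queried.

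Three results on $k$-center have been stated in this model. Bateni et al.~\cite{BDJW} give a $(14+\eps)$-approximation with $O(k\log^2n\log\log n)$ strong queries. Pradhan, Bhattacharya and Jaiswal~\cite{PBJ} give a $(6+\eps)$-approximation with $k^3\,\polylog(n)$ exact pairwise distances. Friggstad, Jamshidian and Vakilian~\cite{FJV} give a $(6+\eps)$-approximation with $O(k\log n\log\log n)$ strong queries. They prove a nearly matching lower bound for a class of \emph{row-local} algorithms, and ask what holds for all algorithms. Their subsequent lower bound of $\Omega(k\log n)$~\cite{FJV2} appeared to settle the problem up to a factor of $\log\log n$.

We show that the query complexity of constant-factor $k$-center in this model is polynomial in $n$, already for constant $k$. Hence the $k$-center theorems of~\cite{BDJW} and~\cite{FJV} (Theorem~1 in each) do not hold against the adversary that those papers define. The same applies to Theorem~1.2 of~\cite{PBJ} when it is read with that adversary. Our second contribution is an algorithm that matches the new lower bound, for $k$-center and for every other $\ell_p$ objective.

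\subsection{Our results}
\label{sec:results}

The $\ell_p$ cost of a clustering is the $\ell_p$ norm of the vector of distances from the points to their centers. So $p=1$ is $k$-median, $p=2$ is the square root of $k$-means, and $p=\infty$ is $k$-center. Our main result is proved, in a more general form, as Theorem~\ref{thm:lb}.

\begin{theorem}
\label{thm:intro-lb}
Fix $\delta\in(0,1/2)$ and an integer $\alpha\ge1$, and let $14\alpha\le k=o(n)$. Every algorithm that outputs an $\alpha$-approximate set of centers for $k$-center with probability at least $1/10$ makes
$\Omega\bigl(k\,(n/k)^{\delta/(54\alpha)}\bigr)$ strong queries.
\end{theorem}

The algorithm may read all weak distances and run for unbounded time. The hard metrics have polynomial aspect ratio, as the earlier papers assume. The adversary does not see the algorithm's coins or queries, but it does use its knowledge of the corruptible set. We make no claim against the earlier algorithms when the erroneous values are fixed before that set is drawn.

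Our second result, proved in Section~\ref{sec:tradeoff}, gives the full trade-off. Here $\gamma>0$ is a fixed constant, and all other parameters may depend on $n$. Write
\[
\Lambda:=\min\{p,\log(n/k)\}.
\]

\begin{theorem}
\label{thm:intro-tight}
Let $0<\delta\le1/2-\gamma$, $p\in[1,\infty]$, $k\le n$ and $q\ge k\log^8n$, and put
\[
\beta:=1+\min\Bigl\{k,\ \frac{\delta\Lambda}{\log(q/k)}\Bigr\}.
\]
\begin{enumerate}
\item A polynomial-time algorithm makes at most $q$ strong queries and, with high probability, outputs an $O(\beta)$-approximate $\ell_p$ clustering together with its assignment.
\item Every algorithm that makes at most $q$ strong queries and succeeds with constant probability has approximation ratio $\Omega(\beta)$, even if it outputs only the centers.
\end{enumerate}
\end{theorem}

The queries made in (i) do not depend on $p$, and no bound on the aspect ratio is needed. The theorem tells exactly when the guarantee sought in earlier work is possible.

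\begin{corollary}
A constant-factor approximation with $k\,\polylog(n)$ strong queries exists if and only if $\min\{k,\ \delta\Lambda/\log\log n\}=O(1)$.
\end{corollary}

Suppose, for example, that $\log n\le k\le n^{0.99}$. For constant $\delta$ the condition is $p=O(\log\log n)$, which includes $k$-median and $k$-means. For $k$-center the condition is $\delta=O(\log\log n/\log n)$.

\subsection{Technical overview}
\label{sec:overview}

\paragraph{Where the median test breaks.}
The earlier algorithms locate a point $x$ by the median of its weak distances to $\Theta(\log n)$ nearby \emph{witnesses}. For a fixed witness set this works by a Chernoff bound. But later witnesses are chosen among the points that failed earlier tests. If the true distances from a point $y$ to the current witnesses are split evenly around the threshold, the adversary decides whether $y$ fails. It can pick a distant point $x$ and let $y$ fail only when $\{x,y\}$ is corruptible. It then controls every answer between $x$ and the next witness set, although the algorithm has never looked at these pairs.

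\paragraph{The lower bound.}
We make this attack work against every algorithm. The points lie in layers $0,\dots,t$ along a line, and each layer is $K$ times larger than the previous one. One hidden point $x$ is far from everything. The true distances carry noise of width $O(1/\delta)$, which lets the adversary disguise any point as a member of the layer below. It does so for the points $y$ with $\{x,y\}$ corruptible.

Because the layers grow so quickly, every apparent layer except the top one now consists almost entirely of such points. The adversary uses them to place $x$ in layer $0$. The top layer needs no lies, since it is supposed to be far from layer $0$. In the end $x$ is exactly uniform among the apparent members of layer $0$, and a strong query is informative with probability only $O(1/(\delta^2K))$. Missing $x$ loses a factor of $\Omega(\delta t)$, and the construction needs $K^t$ points.

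\paragraph{The algorithm.}
Even a witness set chosen by the adversary misplaces only polylogarithmically many points. So we can compute a clustering that is correct for almost all points, and the task is to find the exceptions. For this we need witnesses drawn nearly uniformly from a set defined by the true metric. We know such sets only up to a thin boundary. Rejection sampling removes the boundary at a cost of $O(K)$ queries per witness, unless the boundary is $K$ times larger than the set. In that case we enlarge the set, which cannot happen often. Using means of distances makes the boundary only $O(\delta)$ times the witness radius, and this gives the factor $\delta$ in $\beta$. To get the dependence on $p$, we show that a set that keeps growing soon reaches a cluster of half the radius, where the search continues with shorter steps.

\subsection{Related work}
\label{sec:related}

\paragraph{The weak--strong oracle model.}
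The known lower bounds for $k$-center are $\Omega(k)$~\cite{BDJW}, $\Omega(k\log(n/k))$ for row-local algorithms~\cite{FJV}, and $\Omega(k\log n)$ for algorithms that succeed with high probability~\cite{FJV2}. Algorithms for $k$-median and $k$-means, with fewer logarithmic factors than ours, are given in~\cite{BDJW,PBJ}. Anand et al.~\cite{AGJLV} study minimum spanning trees against the same adversary.

The work closest to our algorithm is that of Friggstad, Jamshidian and Vakilian~\cite{FJV2} on minimum sum of radii. They note that concentration for a fixed witness set is not enough, and prove that every witness set has few exceptional points. Lemma~\ref{lem:uniform}(i) below is their Lemma~3.3 with different parameters. They also look for conflicting estimates, and retest points against fresh witnesses drawn from approximations of true balls. We use both ideas. What we add is a way to find reliable witnesses within the optimal distance of every cluster.

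\paragraph{Other tools and models.}
Our first phase is the successive sampling of Mettu and Plaxton~\cite{MP}, run with a median-based distance estimate as in~\cite{BDJW,PBJ}. Growing a ball until its growth slows goes back to Awerbuch~\cite{Awe}. It is standard in robust statistics that contamination can make two nearby distributions identical (see, e.g.,~\cite{CGR}), and we use this on each pair of points. Blanc and Valiant~\cite{BV} show that adaptive and oblivious adversaries are equivalent for statistical problems on independent samples. Their setting does not cover ours, where a single misplaced point ruins the output.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lb} proves the lower bound. Section~\ref{sec:sketch} constructs the sketch and can be read independently of Section~\ref{sec:lb}. Section~\ref{sec:tradeoff} combines the two.

\section{Preliminaries}
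\label{sec:prelim}

\paragraph{The weak--strong distance-oracle model.}
We use the definition in Section~2 of both~\cite{BDJW} and~\cite{FJV}. First a metric $(X,d)$ on $n$ points is fixed. Then each unordered pair is put into the set $\Ebad$ of \emph{corruptible} pairs independently with probability $\delta$. Then an adversary who knows $d$ and $\Ebad$ fixes weak distances $\wt d$ that agree with $d$ outside $\Ebad$. Finally the algorithm runs, with its own random coins. It knows $k$, $\delta$ and all of $\wt d$. It strong-queries points adaptively, and learns $d(x,y)$ once both $x$ and $y$ have been queried.

A query for a single exact distance can be simulated by two point queries, so our lower bounds also hold for such \emph{edge} queries. We replace negative weak answers by $0$, and treat $\wt d(x,x)=0$ as an uncorrupted answer.

\paragraph{Clustering objectives.}
A solution is a set $C\subseteq X$ of at most $k$ centers with an assignment $\sigma:X\to C$. Its cost is $\|(d(x,\sigma(x)))_{x\in X}\|_p$, and $\opt_p$ is the least cost. If only $C$ is output, each point is assigned to its truly nearest center. Note that $\opt_\infty\le\opt_p$. We set $1/\infty=0$, and $\log$ is to base $2$. ``With high probability'' means with probability $1-n^{-\Omega(1)}$.

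\section{Main result: a polynomial lower bound}
\label{sec:lb}

This section proves the following theorem. Its case $p=\infty$ gives Theorem~\ref{thm:intro-lb}.

\begin{theorem}
\label{thm:lb}
Let $\delta\in(0,1/2)$ and $p\in[1,\infty]$, let $\alpha\ge1$ be an integer, let $14\alpha\le k\le n$, and put $N=\lfloor\min\{2^p,n/k\}\rfloor$. For every randomized algorithm with at most $q$ strong queries there are a metric of aspect ratio $\poly(n)$ and an adversary for which the output centers are $\alpha$-approximate with probability at most
\[
\frac{1500\,\alpha}{\delta^2}\Bigl(1+\frac qk\Bigr)N^{-\delta/(54\alpha)} .
\]
\end{theorem}

The theorem also covers algorithms whose query bound holds only with high probability, since they can be stopped after $q$ queries. Set
\[
M=\lceil4/\delta\rceil,\qquad t=12\alpha M,\qquad F=t+M-1,\qquad g=\Bigl\lfloor\frac k{14\alpha}\Bigr\rfloor,\qquad K=N^{1/t}.
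\]
Since $M\le4.5/\delta$, we have $K\ge N^{\delta/(54\alpha)}$. We may assume $K\ge2/\delta^2$, because otherwise the claimed bound exceeds $1$.

\subsection{The hard instance}
\label{sec:instance}

Split $X$ into $g$ \emph{gadgets} of $N$ points each and a \emph{padding} set of $n-gN$ points. The algorithm knows this partition. Points in different parts are at distance $F$, and two padding points are at distance $1/n$. The metric inside each gadget $G$ is drawn independently, as follows.
\begin{enumerate}[label=\arabic*.]
\item Choose a \emph{hidden point} $x\in G$ uniformly. Set $d(x,y)=F$ for all $y\ne x$.
\item Give each $y\in G\setminus\{x\}$ an independent \emph{height} $h(y)\in\{0,\dots,t\}$, equal to $i$ with probability $w_i=K^i/\sum_{j=0}^tK^j$.
\item For each pair $\{y,z\}\subseteq G\setminus\{x\}$, choose $\xi_{yz}\in\{M,\dots,2M\}$ uniformly and independently. Set
$d(y,z)=\min\{|h(y)-h(z)|+\xi_{yz},\,F\}$.
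\end{enumerate}
Any two values of $\xi$ sum to at least any third, so $|h(y)-h(z)|+\xi_{yz}$ satisfies the triangle inequality. Truncating at $F$ preserves this, and so does placing spaces of diameter at most $F$ at distance $F$ from each other. Hence $d$ is a metric. Its aspect ratio is at most $nF=O(n\log n)$, since $K\ge2$ gives $t\le\log n$.

\begin{lemma}
\label{lem:gap}
Every $\alpha$-approximate set of centers contains more than $g/2$ hidden points.
\end{lemma}

\begin{proof}
In each gadget, open the hidden point and one point from each nonempty band of heights $[iM,(i+1)M]$, $0\le i<12\alpha$. Also open one padding point. This uses at most $g(12\alpha+1)+1\le k$ centers. Every gadget point is within $3M$ of a center. For finite $p$ the padding adds at most $1$ to the sum of $p$-th powers, so
\[
\opt_p^p\le g(N-1)(3M)^p+1\le gN(3M)^p\le g(6M)^p .
\]
Thus $\opt_p\le6Mg^{1/p}$, and this also holds for $p=\infty$. A solution that omits at least $g/2$ hidden points costs at least $F(g/2)^{1/p}\ge Fg^{1/p}/2>6\alpha Mg^{1/p}$.
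\end{proof}

\subsection{The adversary}
\label{sec:adversary}

Let $\xi$ be uniform on $\{M,\dots,2M\}$, let $\xi'$ be uniform on $\{M-1,\dots,2M+1\}$, and let $\mathbf 1_F$ be the point mass at $F$. For $0\le s\le t$ define
\[
P_s=\mathrm{Law}\bigl(\min\{s+\xi,F\}\bigr),\qquad
Q_s=\Bigl(1-\frac\delta2\Bigr)\mathrm{Law}\bigl(\min\{s+\xi',F\}\bigr)+\frac\delta2\,\mathbf 1_F .
\]
So $P_s$ is the law of a true distance at height difference $s$. The adversary will give the law $Q_s$ to the weak distance of two points that appear to be at height difference $s$.

\begin{lemma}
\label{lem:Q}
We have $Q_s(F)\ge\delta/2$ for all $s$, and $Q_t=\mathbf 1_F$. If $|s-s'|\le1$, then $Q_s\ge(1-\delta)P_{s'}$ pointwise.
\end{lemma}

\begin{proof}
The first claim is immediate, and the second holds because $t+\xi'\ge F$. For the third, every possible value of $s'+\xi$ is a possible value of $s+\xi'$. Since $2/(M+3)\le\delta/2$,
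\[
\frac{1-\delta/2}{M+3}\ \ge\ \frac{(1-\delta/2)^2}{M+1}\ \ge\ \frac{1-\delta}{M+1}.
\]
So the inequality holds before truncation at $F$, and therefore after it.
\end{proof}

The adversary lies only inside gadgets, and treats them independently. Fix a gadget $G$ with hidden point $x$. Call $y\in G\setminus\{x\}$ \emph{moved} if $\{x,y\}\in\Ebad$ and $h(y)\ge1$. Define the \emph{apparent height} by
\[
a(x)=0,\qquad a(y)=h(y)-1\ \text{ if $y$ is moved},\qquad a(y)=h(y)\ \text{ otherwise}.
\]
For $y\ne x$ let $\mu_i=\Pr[a(y)=i]$ and $\theta_i=\Pr[y\text{ is not moved}\mid a(y)=i]$. For $i<t$,
\begin{equation}
\label{eq:theta}
\mu_i\ge\delta w_{i+1}=\delta Kw_i,\qquad\text{and so}\qquad\theta_i\le\frac{w_i}{\mu_i}\le\frac1{\delta K}\le\frac\delta2 .
\end{equation}
The adversary uses two rules, with fresh randomness for each pair.
\begin{enumerate}[label=(\Alph*)]
\item For a corruptible pair $\{y,z\}\subseteq G\setminus\{x\}$, draw $\wt d(y,z)$ from
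$\bigl(Q_{|a(y)-a(z)|}-(1-\delta)P_{|h(y)-h(z)|}\bigr)/\delta$.
\item For a moved point $y$ with $a(y)=i$, draw $\wt d(x,y)$ from $(Q_i-\theta_i\mathbf 1_F)/(1-\theta_i)$.
\end{enumerate}
All other answers are true. Both rules touch only corruptible pairs. The two subscripts in (A) differ by at most $1$, so by Lemma~\ref{lem:Q} and~\eqref{eq:theta} both rules specify probability distributions.

\subsection{What the queries reveal}
\label{sec:view}

Put $\theta=2/(\delta^2K)\le1$ and $A=\{y\in G:a(y)=0\}$. Call $y\ne x$ \emph{typical} if $h(y)=\min\{a(y)+1,t\}$.

\begin{lemma}
\label{lem:view}
The following hold in each gadget.
\begin{enumerate}
\item Given $(a,\wt d)$, the hidden point is uniform on $A$.
\item Given $(x,a,\wt d)$, the heights are independent, and each $y\ne x$ is typical with probability at least $1-\theta$.
\item Given $(x,a,\wt d,h)$, the distances $d(y,z)$ with $y,z\ne x$ are independent. The law of $d(y,z)$ depends only on $a(y),a(z),h(y),h(z)$ and $\wt d(y,z)$.
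\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x$. The triples $(h(y),a(y),\wt d(x,y))$, $y\ne x$, are independent and identically distributed. Given $a(y)=i$, the answer $\wt d(x,y)$ has law $Q_i$. Indeed, for $i<t$ it is the true value $F$ with probability $\theta_i$, and is drawn by rule (B) otherwise. For $i=t$ the point is not moved, so the answer is $F$, and $Q_t=\mathbf 1_F$.

Now condition also on all these triples. They are independent of the values $\xi_{yz}$ and of which pairs in $G\setminus\{x\}$ are corruptible. So the random pairs $(d(y,z),\wt d(y,z))$ with $y,z\ne x$ are independent, each with a law determined by $a(y),a(z),h(y),h(z)$. This gives (iii). By rule (A), $\wt d(y,z)$ has law $Q_{|a(y)-a(z)|}$, whatever the true heights are. Hence the probability of an outcome $(x,a,\wt d,h)$ is
\[
\frac{\mathbf 1[a(x)=0]}{N\mu_0}\ \prod_{y\in G}\mu_{a(y)}\prod_{\{y,z\}\subseteq G}Q_{|a(y)-a(z)|}\bigl(\wt d(y,z)\bigr)\ \prod_{y\ne x}\Pr\bigl[h(y)\mid a(y),\wt d(x,y)\bigr].
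\]
Summing over $h$ removes the last product. What remains depends on $x$ only through $\mathbf 1[a(x)=0]$, which gives (i). The last product is the conditional law of $h$, which gives the independence in (ii).

A point with $a(y)=t$ is always typical. A point with $a(y)=i<t$ is atypical only if it is not moved, and then $\wt d(x,y)=F$. By Bayes' rule, Lemma~\ref{lem:Q} and~\eqref{eq:theta}, this has conditional probability at most $\theta_i/Q_i(F)\le\theta$.
\end{proof}

We now give the algorithm extra information, chosen so that the posterior stays exactly uniform. \emph{Mark} the hidden point and every atypical point. Mark each typical point using an independent coin, biased so that every $y\ne x$ is marked with probability exactly $\theta$ given $(x,a,\wt d)$. This is possible by Lemma~\ref{lem:view}(ii). The algorithm receives $a$ for free, and a strong query also reveals whether the point is marked.

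\begin{lemma}
\label{lem:query}
Fix a deterministic algorithm. Condition on everything it has seen up to some time, and suppose that the set $S$ of points queried in $G$ contains no marked point. Then each point of $G\setminus S$ is marked with probability at most $\theta+1/|A\setminus S|$.
\end{lemma}

\begin{proof}
Given $(a,\wt d)$, a transcript occurs exactly when the points listed in it have the listed marks and distances. Gadgets are independent and distances between them are fixed, so only the answers inside $S$ matter for $G$.

Condition on $(a,\wt d)$ and on a value $x\in A$ of the hidden point. If $x\in S$, the observed answers are impossible. If $x\notin S$, then $S$ has no marked point with probability $(1-\theta)^{|S|}$. In that case all points of $S$ are typical, so $a$ determines their heights. By Lemma~\ref{lem:view}(iii), the probability of the observed distances then does not depend on $x$. So by Lemma~\ref{lem:view}(i), the hidden point is uniform on $A\setminus S$.

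Given $(x,a,\wt d)$, the marks outside $S\cup\{x\}$ are independent of the heights, marks and distances inside $S$, by Lemma~\ref{lem:view}(ii) and (iii). So each of these points is still marked with probability $\theta$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix the algorithm's coins, and let it query its centers before it stops. It makes at most $q'=q+k$ queries. We bound the expected number of gadgets in which it queries a marked point. Put $u=\delta K/16$.

Call a gadget \emph{small} if $|A|<2u$. Since $\sum_jK^j\le2K^t=2N$, inequality~\eqref{eq:theta} gives $\mu_0\ge\delta K/(2N)$. So $|A|-1$ is binomial with mean $(N-1)\mu_0\ge4u$. By Chebyshev's inequality, a gadget is small with probability at most $1/u$. The expected number of small gadgets is therefore at most $g/u\le q'/u$. Also, at most $q'/u$ gadgets receive more than $u$ queries.

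In any other gadget, the first query to a marked point is made at a time when $S$ has no marked point and $|A\setminus S|\ge u$. By Lemma~\ref{lem:query}, a query made at such a time finds a marked point with probability at most $\theta+1/u$. In total, the expected number of hidden points among the centers is at most
\[
q'\Bigl(\theta+\frac3u\Bigr)=q'\Bigl(\frac2{\delta^2K}+\frac{48}{\delta K}\Bigr)\le\frac{26\,q'}{\delta^2K}.
\]
By Lemma~\ref{lem:gap}, Markov's inequality and $g\ge k/(28\alpha)$, the algorithm succeeds with probability at most
\[
\frac{52\,q'}{g\,\delta^2K}\ \le\ \frac{1456\,\alpha}{\delta^2K}\Bigl(1+\frac qk\Bigr).
\]
The same bound holds after averaging over the algorithm's coins. The choices in Section~\ref{sec:instance} and the adversary's random seed are independent of $\Ebad$ and of these coins. So we can fix them, which gives a single metric and a deterministic adversary.
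\end{proof}

\section{A matching sketch of the metric}
\label{sec:sketch}

As in~\cite{FJV}, our algorithm maps every point to a strong-queried representative. The output is thus an exactly known metric on which any offline algorithm can be run. Constants in this section depend only on $\gamma$, and $n$ is large.

\begin{theorem}
\label{thm:sketch}
Let $\delta\le1/2-\gamma$, and let $K$ be an integer with $\log n\le K\le n$. There is a polynomial-time algorithm that, with high probability, strong-queries a set $S$ of $O(Kk\log^6n)$ points and outputs a map $\varphi:X\to S$ such that, for all $p\in[1,\infty]$ simultaneously,
\[
\bigl\|(d(x,\varphi(x)))_{x\in X}\bigr\|_p\ \le\ O\Bigl(1+\min\Bigl\{k,\frac{\delta\Lambda}{\log K}\Bigr\}\Bigr)\opt_p .
\]
\end{theorem}

The proof uses $\delta$ only as an upper bound on the corruption probability. So we may replace $\delta$ by $\max\{\delta,1/\log n\}$, which changes $\delta\Lambda/\log K$ by at most $1$. Set
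\[
L=\Bigl\lceil\frac{9\ln n}{\gamma^2\delta}\Bigr\rceil,\qquad
m=\Bigl\lceil\frac{8(L+4)\ln n}{\gamma^2}\Bigr\rceil,\qquad
b=32kmL\lceil\log n\rceil=O(k\log^6n).
\]
Note that $m\ge8L/\gamma\ge16L$. If $n\le8b$ we query every point, so assume $n>8b$.

\subsection{The median and mean tests}
\label{sec:tests}

Let $W$ be a set of $L$ points. A point $y$ is \emph{bad for $W$} if $y\in W$, or if more than $(1+\gamma)\delta L$ of the pairs $\{y,w\}$, $w\in W$, are corruptible. Note that $(1+\gamma)\delta<1/2$. Let $f_W(y)=\frac1L\sum_{w\in W}d(y,w)$. A \emph{level set} is a set $\{y\in X:f_W(y)\le r\}$, for any such $W$ and any $r$.

The next lemma is all we use about $\Ebad$. It holds for all $W$ at once, so it does not matter how the adversary influences our witnesses.

\begin{lemma}
\label{lem:uniform}
With high probability both of the following hold.
\begin{enumerate}
\item Every set $W$ of $L$ points has at most $2L$ bad points.
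\item For every level set $E$ with $|E|\ge m$ and every $x\in X$, at most $(\delta+\gamma/4)|E|$ of the pairs $\{x,y\}$, $y\in E$, are corruptible.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $W$. By a Chernoff bound, each $y\notin W$ is bad with probability at most $e^{-\gamma^2\delta L/3}\le n^{-3}$, and these events are independent. So some $W$ has $L$ bad points outside it with probability at most $n^{2L}n^{-3L}$.

Level sets depend only on $d$, and at most $n^{L+1}$ of them are nonempty. By Hoeffding's inequality, (ii) fails with probability at most $n^{L+2}e^{-\gamma^2m/8}\le n^{-2}$.
\end{proof}

From now on we fix $\Ebad$ satisfying Lemma~\ref{lem:uniform}, and we fix $\wt d$. All further probabilities are over the algorithm's coins.

A \emph{landmark} is a queried point $c$ together with a radius $\rho(c)>0$ and a witness set $W(c)$. The ball of radius $\rho(c)$ around $c$ must contain at least $m$ points, and $W(c)$ consists of $L$ queried points of this ball. One point may carry several landmarks. Write $f_c=f_{W(c)}$. Let $\md(y,c)$ be the median of the values $\wt d(y,w)$, $w\in W(c)$. Let $\wh f_c(y)$ be their mean after each is clipped to the interval $[\md(y,c)-2\rho(c),\,\md(y,c)+2\rho(c)]$. For all $y$ and $z$,
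\begin{equation}
\label{eq:always}
|f_c(y)-d(y,c)|\le\rho(c),\qquad|\wh f_c(y)-\md(y,c)|\le2\rho(c),\qquad|f_c(y)-f_c(z)|\le d(y,z).
\end{equation}

\begin{lemma}
\label{lem:est}
If $y$ is not bad for $W(c)$, then $|\md(y,c)-d(y,c)|\le\rho(c)$ and $|\wh f_c(y)-f_c(y)|\le6\delta\rho(c)$.
\end{lemma}

\begin{proof}
The true distances $d(y,w)$ lie within $\rho(c)$ of $d(y,c)$. More than half of the answers are true, so the median lies in the same interval. Hence clipping leaves true answers unchanged, and brings every other answer within $4\rho(c)$ of the truth. The mean is off by at most $4\rho(c)(1+\gamma)\delta\le6\delta\rho(c)$.
\end{proof}

\subsection{The procedure}
\label{sec:procedure}

For the current set of landmarks, let
\[
e(y)=\min_c\bigl(\md(y,c)+2\rho(c)\bigr),
\]
and let $\pi(y)$ be a landmark attaining the minimum. Landmarks are created only in the first phase. After that phase, $e$ and $\pi$ denote their final values on all of $X$.

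\paragraph{Phase 1: landmarks.}
Start with $U=X$, and repeat the following round while $|U|>8b$.
\begin{enumerate}[label=\arabic*.]
\item Query a uniformly random subset of $U$ of size $16km$.
\item Make each sampled point $c$ a landmark. Let $\rho(c)$ be the least radius of a ball around $c$ that contains at least $m$ points of this sample, and let $W(c)$ be $L$ of those points.
\item Remove from $U$ the $\lceil|U|/2\rceil$ points with the smallest values of $e$.
\end{enumerate}
Then query all points left in $U$.

\paragraph{Phase 2: certificates.}
For each landmark $c$ and each $j\ge0$, put $r_j=(2+12\delta j)\rho(c)$ and
\[
E_j(c)=\{y\in X:f_c(y)\le r_j\},\qquad
\wh E_j(c)=\{y\in X:\wh f_c(y)\le r_j+6\delta\rho(c)\}.
\]
Let $D_j(c)=E_j(c)\cap\wh E_j(c)$. The algorithm knows $\wh E_j(c)$, and it can decide whether a queried point lies in $D_j(c)$. Let $j(c)$ be the least $j\ge1$ with $|\wh E_j(c)|\le K|\wh E_{j-1}(c)|$. Call $y$ \emph{suspect} if some landmark $c$ satisfies
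\begin{equation}
\label{eq:suspect}
d(\pi(y),c)>e(y)+\md(y,c)+\rho(c).
\end{equation}
We draw and query independent uniform samples, with replacement, from two kinds of \emph{pools}.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item For each landmark $c$, draw $4KL$ samples from the \emph{local pool} $\wh E_{j(c)}(c)$.
\item For each $0\le i\le\lceil\log n\rceil$, draw $4kL$ samples from the $i$-th \emph{global pool}. It consists of the suspect points and the $\min\{2^i,n\}$ points with the largest values of $e$.
\end{itemize}
Consider each landmark $c$, each $1\le j\le j(c)$ and each pool $Y\supseteq\wh E_j(c)$. If at least $L$ of the samples from $Y$ lie in $D_j(c)$, record the first $L$ of them, as a multiset, as a \emph{certificate} for $(c,j)$. Finally, for each landmark $c$ let
\[
V(c)=\min_T\max_{y\in T}d(c,y),
\]
where $T$ ranges over the certificates of all landmarks, and let $T(c)$ attain the minimum.

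\paragraph{Phase 3: audit.}
Query every $x\in X$ for which the median of the values $\wt d(x,y)$, $y\in T(\pi(x))$, exceeds $e(x)+V(\pi(x))$. Output $\varphi(x)=x$ if $x$ was queried in any phase, and $\varphi(x)=\pi(x)$ otherwise.

\subsection{The landmarks}
\label{sec:landmarks}

There are at most $16km\lceil\log n\rceil=b/(2L)$ landmarks. Call a point \emph{bad} if it is bad for some $W(c)$. By Lemma~\ref{lem:uniform}(i), at most $b$ points are bad. By Lemma~\ref{lem:est}, every other point $y$ has $d(y,\pi(y))\le e(y)$, and $d(y,c)\le\md(y,c)+\rho(c)$ for all $c$. So every suspect point is bad. We also have $\rho(\pi(y))\le e(y)/2$ for all $y$.

For a given $p$, put $R=8\,\opt_p/b^{1/p}$. Neither the algorithm nor any event on which we condition depends on $p$.

\begin{lemma}
\label{lem:landmarks}
With high probability, the following hold for all $p$.
\begin{enumerate}
\item Every point $y$ removed in Phase~1 has $e(y)\le R$.
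\item If $p<\infty$ and $0<\rho\le R$, then at most $8b(R/\rho)^p$ points have $e(y)>\rho$.
\item The values $e(y)$ of the removed points have $\ell_p$ norm at most $64\,\opt_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau(s)$ be the least radius at which $k$ balls cover all but at most $s$ points of $X$. It is nonincreasing in $s$, and an optimal solution shows that $\tau(s)\le\opt_p/s^{1/p}$. We claim that, with high probability,
\begin{equation}
\label{eq:round}
e(y)\le8\tau(u/8)\quad\text{for every $y$ removed in a round that starts with $|U|=u$.}
\end{equation}
Put $\tau=\tau(u/8)$. All but $u/8$ points of $U$ can be split into $k$ parts of diameter at most $2\tau$. Call a part \emph{large} if it has at least $u/(8k)$ points. A large part receives at least $2m$ samples in expectation, and so at least $m$ with probability at least $1-e^{-m/4}$. Assume this happens for all large parts in all rounds.

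A sampled point $c$ of a large part then has $\rho(c)\le2\tau$. So every point $y$ of that part that is not bad has $e(y)\le d(y,c)+3\rho(c)\le8\tau$. There are at least $u-u/8-u/8-b\ge5u/8\ge\lceil u/2\rceil$ such points. Since $e$ only decreases in later rounds, \eqref{eq:round} follows.

Every round has $u>8b$, which gives (i). For (ii), take $s=b(R/\rho)^p\ge b$, so that $8\tau(s)\le\rho$. Points removed in rounds with $u>8s$ have $e(y)\le\rho$, and there are at most $8s$ other points.

For (iii), let $o_1\ge\dots\ge o_n$ be the distances of the points to the optimal centers. List the removed points with later rounds first. The $i$-th point of the list was removed in a round with $u\ge i$, so its value is at most $8\tau(i/8)\le8o_{\lfloor i/8\rfloor+1}$. Each index of $o$ occurs at most $8$ times. So the norm is at most $8\cdot8^{1/p}\,\opt_p$.
\end{proof}

\subsection{The certificates}
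\label{sec:certificates}

Fix a landmark $c$ and drop it from the notation. By~\eqref{eq:always}, $E_0$ contains the ball of radius $\rho(c)$ around $c$, so $|E_j|\ge m$ for all $j$. By Lemma~\ref{lem:est}, the inclusions $E_j\subseteq\wh E_j\subseteq E_{j+1}$ hold apart from the at most $2L$ points that are bad for $W(c)$. Hence $|\wh E_0|\ge m-2L\ge4L$, and for $j\ge1$,
\begin{equation}
\label{eq:D}
|D_j|\ge|E_j|-2L\ge(1-\gamma/4)|E_j|,\qquad|D_j|\ge|\wh E_{j-1}|-2L\ge|\wh E_{j-1}|/2 .
\end{equation}
A witness set may have a few bad points. The next lemma shows that a certificate gives a correct median test for every point.

\begin{lemma}
\label{lem:cert}
With high probability, the following hold.
\begin{enumerate}
\item For every certificate $T$ and every $x\in X$, the median of the values $\wt d(x,y)$, $y\in T$, lies between $\min_{y\in T}d(x,y)$ and $\max_{y\in T}d(x,y)$.
\item Let $c$ be a landmark and $1\le j\le j(c)$. Suppose that $j=j(c)$, or that some global pool $Y$ satisfies $\wh E_j(c)\subseteq Y$ and $|Y|\le k|\wh E_{j-1}(c)|$. Then $V(c)\le(3+12\delta j)\rho(c)$.
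\end{enumerate}
\end{lemma}

\begin{proof}
Condition on Phase~1. This fixes all pools and all sets $D_j(c)$. Since $j(c)\le1+\log n$, there are $O(n^2\log n)$ triples $(c,j,Y)$.

Given that a triple yields a certificate, its entries are independent and uniform on $D_j(c)$. Fix $x$. The set $E_j(c)$ is a level set, so by Lemma~\ref{lem:uniform}(ii) and~\eqref{eq:D}, the fraction of $y\in D_j(c)$ with $\{x,y\}$ corruptible is at most
\[
\frac{\delta+\gamma/4}{1-\gamma/4}\ \le\ \frac12-\frac\gamma2 .
\]
By Hoeffding's inequality, at least half of the entries form corruptible pairs with $x$ with probability at most $e^{-\gamma^2L/2}\le n^{-9}$. A union bound over triples and points gives (i).

For (ii), use the local pool of $c$ in the first case and $Y$ in the second. By~\eqref{eq:D}, $D_j(c)$ is at least a $1/(2K)$ fraction of the former, or a $1/(2k)$ fraction of the latter. In both cases it receives at least $2L$ samples in expectation, and fewer than $L$ with probability at most $e^{-L/4}\le n^{-9}$. So with high probability all these certificates exist. By~\eqref{eq:always}, a certificate for $(c,j)$ lies within $r_j+\rho(c)$ of $c$.
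\end{proof}

Assume from now on that the conclusions of Lemmas~\ref{lem:landmarks} and~\ref{lem:cert} hold. We bound $V(c)$ in two ways, one for each term of the minimum in Theorem~\ref{thm:sketch}.

\begin{lemma}
\label{lem:chain}
Every landmark $c$ with $\rho(c)\le R$ has $V(c)=O(1+\delta\Lambda/\log K)\cdot R$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(c)$. Let $Y$ be a smallest global pool that contains all points with $e(y)>\rho$, and let $j\ge1$ be least with $K^{j-1}\ge|Y|/k$. We have $|Y|\le n$. For finite $p$ we also have $|Y|\le17b(R/\rho)^p$, by Lemma~\ref{lem:landmarks}(ii) and because at most $b$ points are suspect. Since $b/k=O(\log^6n)$ and $K\ge\log n$, these bounds give
\begin{equation}
\label{eq:j}
j\ \le\ O(1)+\frac{\Lambda\,\log(2R/\rho)}{\log K}.
\end{equation}
We claim that either $V(c)\le(9+12\delta j)\rho$, or some landmark $c'$ has
\[
\rho(c')\le\rho/2\qquad\text{and}\qquad d(c,c')\le(9+12\delta j)\rho .
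\]
If $j(c)\le j$, then Lemma~\ref{lem:cert}(ii), applied with $j(c)$, gives the first alternative. So let $j<j(c)$. Then $|\wh E_{j-1}(c)|\ge K^{j-1}\ge|Y|/k$. If $\wh E_j(c)\subseteq Y$, then Lemma~\ref{lem:cert}(ii) again gives the first alternative.

Otherwise take $y\in\wh E_j(c)\setminus Y$ and put $c'=\pi(y)$. Since $y\notin Y$, it is not suspect and has $e(y)\le\rho$. So $\rho(c')\le\rho/2$. By~\eqref{eq:always}, $\md(y,c)\le\wh f_c(y)+2\rho\le(7+12\delta j)\rho$. As~\eqref{eq:suspect} fails for $y$, we get $d(c',c)\le(9+12\delta j)\rho$. This proves the claim.

The triangle inequality gives $V(c)\le d(c,c')+V(c')$. Apply the claim repeatedly until the first alternative holds. This must happen, because the radii decrease and there are finitely many landmarks. For each $i\ge0$, at most one landmark of this chain has its radius in $(R2^{-i-1},R2^{-i}]$. So by~\eqref{eq:j},
\[
V(c)\ \le\ \sum_{i\ge0}R2^{-i}\Bigl(O(1)+\frac{12\delta\Lambda(i+2)}{\log K}\Bigr)\ =\ O\Bigl(1+\frac{\delta\Lambda}{\log K}\Bigr)R .\qedhere
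\]
\end{proof}

\begin{lemma}
\label{lem:k}
Every landmark $c$ has $V(c)\le(9+18k)\rho(c)+2k\,\opt_\infty$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(c)$. For $1\le j<j(c)$, the set $\wh E_j(c)\setminus\wh E_{j-1}(c)$ has more than $4L(K-1)$ points. So it contains a point $y_j$ that is not bad for $W(c)$. By Lemma~\ref{lem:est}, $r_{j-1}<f_c(y_j)\le r_{j+1}$.

Put $H=2+\lceil\opt_\infty/(6\delta\rho)\rceil$. If $j+H\le j'<j(c)$, then by~\eqref{eq:always},
\[
d(y_j,y_{j'})\ \ge\ f_c(y_{j'})-f_c(y_j)\ >\ 12\delta\rho(H-2)\ \ge\ 2\,\opt_\infty .
\]
No $k+1$ points are pairwise farther apart than $2\,\opt_\infty$. Hence $j(c)\le1+kH\le1+3k+k\,\opt_\infty/(6\delta\rho)$. Now apply Lemma~\ref{lem:cert}(ii) with $j=j(c)$.
\end{proof}

\subsection{The audit, and the sketch}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
Fix $x$, and put $c=\pi(x)$. If $x$ is not bad, then $d(x,c)\le e(x)$, so every point of $T(c)$ is within $e(x)+V(c)$ of $x$. By Lemma~\ref{lem:cert}(i), the audit does not query $x$. So Phase~3 makes at most $b$ queries. Phase~1 makes at most $9b$ queries. The local pools cost at most $2Kb$ queries, and the global pools at most $b$. The total is $O(Kb)=O(Kk\log^6n)$.

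Now let $x$ be any point that is never queried. It passed the audit, so by Lemma~\ref{lem:cert}(i) some $y\in T(c)$ has $d(x,y)\le e(x)+V(c)$. Hence
\[
d(x,\varphi(x))\le e(x)+2V(c),
\]
and the term $2V(c)$ is needed only for the at most $b$ bad points. The point $x$ was removed in Phase~1, so $\rho(c)\le e(x)/2\le R$. Let $V^\star$ be the largest value of $V$ among landmarks of radius at most $R$. By Lemma~\ref{lem:landmarks}(iii),
\[
\bigl\|(d(x,\varphi(x)))_{x\in X}\bigr\|_p\ \le\ 64\,\opt_p+2b^{1/p}V^\star .
\]
Since $b^{1/p}R=8\,\opt_p$, Lemma~\ref{lem:chain} bounds this by $O(1+\delta\Lambda/\log K)\,\opt_p$.

It remains to treat the case $k\le\delta\Lambda/\log K$. Then $p\ge k\log\log n$, while $\log b=O(\log k+\log\log n)$. So $b^{1/p}=O(1)$. Since $R\le8\,\opt_p$ and $\opt_\infty\le\opt_p$, Lemma~\ref{lem:k} gives $V^\star=O(k)\,\opt_p$, as required.
\end{proof}

\section{Application: the optimal trade-off for $\ell_p$ clustering}
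\label{sec:tradeoff}

We use one offline result. Chakrabarty and Swamy~\cite{CS} give a polynomial-time constant-factor approximation for $k$-clustering in an explicitly given metric under any monotone symmetric norm of the distance vector. The constant does not depend on the norm, and points may coincide. We apply it to the $\ell_p$ norm.

\begin{proof}[Proof of Theorem~\ref{thm:intro-tight}]
Put $\lambda=q/k\ge\log^8n$.

\medskip\noindent\textbf{Upper bound.}
If $q\ge n$, query all points and run the offline algorithm. Otherwise apply Theorem~\ref{thm:sketch} with $K=\lceil\lambda^{1/8}\rceil\ge\log n$. With high probability it makes $O(k\lambda^{7/8})\le q$ queries, and we stop it if it would exceed the budget. It returns a map $\varphi$ whose displacement $\Phi=\|(d(x,\varphi(x)))_x\|_p$ is $O(\beta)\,\opt_p$.

All distances in the multiset $\{\varphi(x):x\in X\}$ are known. The optimal centers of $X$ serve this multiset at cost at most $\opt_p+\Phi$. Moving each center to its nearest point of the multiset at most doubles every distance. So the offline algorithm clusters the multiset at cost $O(\opt_p+\Phi)$. Assigning each $x$ to the center of $\varphi(x)$ adds at most $\Phi$.

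\medskip\noindent\textbf{Lower bound.}
Put
\[
\alpha=\Bigl\lfloor\min\Bigl\{\frac k{14},\ \frac{\delta\Lambda}{216\log\lambda}\Bigr\}\Bigr\rfloor,
\]
so that $\beta=O(1+\alpha)$. If $\alpha=0$ there is nothing to prove, since every ratio is at least $1$. Otherwise $\delta\ge1/\log n$ and $\alpha\le\log n$, so $\alpha/\delta^2\le\sqrt\lambda$. Also $\Lambda\ge2$, so $N=\lfloor2^\Lambda\rfloor\ge2^{\Lambda/2}$, and
\[
N^{\delta/(54\alpha)}\ \ge\ 2^{\delta\Lambda/(108\alpha)}\ \ge\ \lambda^2 .
\]
By Theorem~\ref{thm:lb}, on some instance the algorithm is $\alpha$-approximate with probability at most $3000/\sqrt\lambda=o(1)$.
\end{proof}

\subsection*{Discussion}

Minimum sum of radii has a constant-factor approximation with $k\,\polylog(n)$ strong queries against the adversary studied here~\cite{FJV2}. So do $k$-median and $k$-means, by Theorem~\ref{thm:intro-tight}. Among these four objectives, $k$-center is therefore the only one that needs polynomially many queries.

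Several questions remain. Our lower bound is asymptotic, with a small constant in the exponent, and we have not determined the best constant. Our upper bound starts at $q=k\log^8n$, and it would be good to bring this close to $k\log n$. Finally, the hard metric has independent noise on every pair, and we do not claim that it is Euclidean. We do not know whether constant-factor $k$-center needs polynomially many strong queries for points in high-dimensional Euclidean space.

\end{document}
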